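\documentclass[11pt]{report}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}

\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{\textsc{Affine Rigidity and Domains of Attraction\\ of Multivariate Threshold Copulas}}
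\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Limits of Archimedean threshold copulas are found by transforming the margins with the inverse generator and then normalizing affinely. We show that this method applies to arbitrary copulas, in any dimension and without smoothness assumptions, provided every component escapes into its tail as the thresholds move. Along such paths, the threshold copulas converge if and only if one fixed change of margins makes the exceedances converge under affine normalization, to a law with continuous margins. The transformed vector can be taken regularly varying unless the limit is partially Archimedean. The proof rests on a rigidity theorem valid for every copula: its continuous families of truncation symmetries are simultaneously piecewise affine in suitable coordinates. For diagonal thresholds we also determine when the threshold limit has the same extreme value limit as the original copula, in dimension two and, when the limit is tail dependent, in every dimension.
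\end{abstract}

\tableofcontents

\chapter{Introduction and preliminaries}

A portfolio, a power grid or a sea defence is most at risk when several of the quantities acting on it are large at once. To model such situations one needs the dependence between these quantities given that they exceed high thresholds. Data are scarce at those levels, so the dependence is usually replaced by a limit, and it matters when such a limit exists. For a single variable this is settled by the theorem of Balkema and de Haan \cite{BdH} and Pickands \cite{Pic}. For componentwise maxima the answer is also complete: their copulas converge precisely when the vector, transformed to Pareto margins, is regularly varying (Resnick \cite{Res}, Section 5.4). This paper treats the corresponding question for joint exceedances. We regard the given copula as a survival copula, so that large risks correspond to its lower tail.

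\begin{definition}
Let $\bU$ be distributed according to a $d$-dimensional copula $C$, and let $C(\ba)>0$. Write $F^{C,\ba}$ for the componentwise map with $F^{C,\ba}_i(u):=\P[U_i\le u\mid \bU\le\ba]$. The \emph{threshold copula} $C^{\ba}$ is the copula of $\bU$ given $\bU\le\ba$, that is,
\begin{equation}\label{eq:def}
C(\bu\wedge\ba)=C(\ba)\,C^{\ba}(F^{C,\ba}(\bu)),\qquad \bu\in[0,1]^d.
\end{equation}
A \emph{threshold path} is a componentwise non-increasing family $\ba(t)$, $t\ge0$, with $C(\ba(t))=e^{-t}$. Along a path we write $C_t:=C^{\ba(t)}$ and $F_t:=F^{C,\ba(t)}$.
\end{definition}

Every continuous decreasing curve from $\1$ to the zero set of $C$ gives rise to a path. The usual choice is the \emph{diagonal path}, obtained by inverting $\delta(s):=C(s,\dots,s)$.

If $C$ is Archimedean with generator $\psi$, there is a transparent way to find $\lim C_t$, due to Larsson \cite{Lar} and Larsson and Ne\v{s}lehov\'a \cite{LN}. One passes to $X_i=\psi^{-1}(U_i)$. If $\psi$ lies in a maximum domain of attraction, the exceedances of $\bX$ converge after centering and scaling, and the Clayton copula appears as the survival copula of the limit. The method seems tied to the Archimedean class. A general copula has no generator, and convergence of $C_t$ is a statement about ranks only: it allows a new and arbitrarily nonlinear change of margins at every threshold. Our main result says that this freedom is illusory whenever all components move out into their tails. Convergence of the threshold copulas then \emph{produces} generators, one for each component.

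Earlier work mostly runs in the opposite direction. Juri and W\"uthrich \cite{JW02,JW03} and Charpentier and Juri \cite{CJ} assume a form of regular variation and deduce convergence of bivariate threshold copulas. Durante et al.~\cite{DIJ} study bivariate limits under truncation of one variable, and Hofert \cite{Hof} computes threshold copulas for Archimedean and related families. For bivariate Archimedean copulas a converse is due to Charpentier and Segers \cite{CS}. Copulas that are invariant under \emph{all} truncations were determined by Oakes \cite{Oak}, Charpentier and Juri \cite{CJ} and Ahmadi Javid \cite{AJ}, but a limit along one path is invariant under far fewer. The joint tail models of Ledford and Tawn \cite{LT} and de Haan and Zhou \cite{dHZ} postulate convergence under linear normalization, the standardization results of Heffernan and Resnick \cite{HR} start from affine normalization, and Wadsworth et al.~\cite{WTDE} postulate that suitable margins exist. We know of no published result that derives such margins from the convergence of general threshold copulas.

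Chapter \ref{ch:sym} introduces the \emph{truncation symmetries} of a copula. The use of symmetry groups for exceedance limits is borrowed from Balkema and Embrechts \cite{BE}, where the symmetries are affine by assumption. Here they are merely monotone.

Chapter \ref{ch:rig} contains the central step, Theorem \ref{thm:rigid}. For an arbitrary copula, each coordinate axis splits into a fixed set and countably many intervals, and on each interval a single coordinate makes all continuous families of symmetries affine. These families need not commute, and the copula need not have a density.

Chapter \ref{ch:doa} applies this to paths that are \emph{escaping} in the sense of Definition \ref{def:esc}. They include the diagonal of every copula with a positive coefficient of tail dependence. Along such a path, convergence of the threshold copulas is equivalent to affine convergence of the exceedances after a fixed change of margins (Theorem \ref{thm:main}). It even forces regular variation, unless the limit is partially Archimedean (Theorem \ref{thm:rv}). Examples show that neither the condition on the path nor the exception can be dropped.

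Chapter \ref{ch:ev} takes up a question posed in \cite{Lar}, Section 7.1: when can the limiting copula of maxima be computed from the threshold limit? For diagonal thresholds we answer it when $d=2$, and for all $d$ when the limit is tail dependent.

Throughout, $d\ge2$, vectors are in boldface, and operations on them are componentwise. The point $(\bz_{-i},u)$ is $\bz$ with its $i$th entry replaced by $u$. Copulas and maps of the unit cube converge in the uniform norm, and ``a.e.'' refers to Lebesgue measure. As in \cite{Lar}, a \emph{generator} is a continuous function $\psi:\R_+\to[0,1]$, strictly decreasing where it is positive, with $\psi(0)=1$ and $\psi(\infty)=0$. We will constantly use the following facts.

\begin{lemma}\label{lem:basic}
Let $C(\ba)>0$ and $F=F^{C,\ba}$.
\begin{itemize}
\item[(i)] Each $F_i$ is a non-decreasing map of $[0,1]$ onto itself, has Lipschitz constant $1/C(\ba)$, and satisfies $|F_i(u)-u|\le1-C(\ba)$.
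\item[(ii)] If $\bb\le\ba$, $C(\bb)>0$ and $\bb'=F(\bb)$, then $C^{\ba}(\bb')=C(\bb)/C(\ba)$, $(C^{\ba})^{\bb'}=C^{\bb}$ and $F^{C,\bb}=F^{C^{\ba},\bb'}\circ F$.
\item[(iii)] $F^{C,\ba}$ and $C^{\ba}$ depend continuously on $(C,\ba)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part $(i)$ holds because $U_i$ is uniform. Given $\bU\le\ba$, the vector $F(\bU)$ has distribution $C^{\ba}$, and the events $\{U_i\le u\}$ and $\{F_i(U_i)\le F_i(u)\}$ agree a.s. This gives $(ii)$. Continuity of $F^{C,\ba}$ is clear. The set of copulas is compact, and (\ref{eq:def}) determines $C^{\ba}$ and passes to limits, whence $(iii)$.
\end{proof}

\chapter{Truncation symmetries}\label{ch:sym}

\section{Definition and examples}

\begin{definition}
A \emph{symmetry} of a copula $D$ is a map $f=F^{D,\ba}$ such that $D^{\ba}=D$. Its \emph{size} is $|f|:=-\log D(\ba)$. A \emph{flow} is a family of symmetries $(\Phi_r)_{r\ge0}$ with $|\Phi_r|=r$ and $\Phi_{r+s}=\Phi_r\circ\Phi_s$. A symmetry $f$ is \emph{divisible} if, for every $n$, it is a composition of $n$ symmetries of size $|f|/n$.
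\end{definition}

The \emph{corner} $\ba^*$ of $f$ is given by $a_i^*:=\min\{u\mid f_i(u)=1\}$. The events $\{\bU\le\ba^*\}$ and $\{\bU\le\ba\}$ agree a.s.~when $\bU\sim D$, so the size depends on $f$ only, and
\begin{equation}\label{eq:sym}
D(\bv)=e^{-|f|}D(f(\bv)),\qquad \bv\le\ba^*.
\end{equation}

\begin{example}
Let $D$ be the survival copula of
$$
G(\by)=(1+y_1+y_2)^{-1}(1+y_1+y_2+y_3)^{-1},\qquad \by\in\R^3_+.
$$
For $\bb=(b_1,b_2,0)\ge\boldsymbol 0$ and $A=1+b_1+b_2$ we have $G(\bb+A\by)=A^{-2}G(\by)$. Thus $D$ has a two-parameter family of symmetries, which in general do not commute. They are nonlinear on the unit cube, but affine in the coordinates $y_i$.
\end{example}

By Lemma \ref{lem:basic}, symmetries are closed under composition, and sizes add. A symmetry has Lipschitz constant $e^{|f|}$ and lies within distance $|f|$ of the identity. The symmetries of size at most $r$ form a compact set, on which the size is continuous. The next construction is familiar from topological semigroups, see Mostert and Shields \cite{MS}.

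\begin{lemma}\label{lem:flow}
Let $h_n$ be symmetries with $0<|h_n|\to0$. Along a subsequence, the iterates $h_n^{\lfloor r/|h_n|\rfloor}$ converge for every $r\ge0$, and the limits form a flow.
\end{lemma}

\begin{proof}
Choose a subsequence that works for rational $r$. Since $\|h^k-h^l\|\le|k-l|\,|h|$, it works for all $r$. The semigroup property passes to the limit.
\end{proof}

Symmetries arise as limits of the \emph{transitions} of a path, defined by
$$
f_{t,r}:=F^{C_t,\bb},\quad\mbox{where }\bb=F_t(\ba(t+r)),\qquad\mbox{so that}\qquad F_{t+r}=f_{t,r}\circ F_t.
$$

\begin{lemma}\label{lem:trans}
Suppose $C_t\to D$. If $t_n\to\infty$ and $r_n\to r$, then a subsequence of $f_{t_n,r_n}$ converges to a divisible symmetry of $D$ of size $r$. In particular, $D$ has a flow.
\end{lemma}

\begin{proof}
With $\bb$ as above, $C_t(\bb)=e^{-r}$ and $(C_t)^{\bb}=C_{t+r}$. Pass to a subsequence along which $\bb$ converges, and use Lemma \ref{lem:basic} $(iii)$. The limit is divisible, because $f_{t,r}$ is the composition of the $m$ transitions $f_{t+kr/m,\,r/m}$, $0\le k<m$, to which the same argument applies. The last claim follows from Lemma \ref{lem:flow}.
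\end{proof}

\section{The action on a single coordinate}

In this section we fix a coordinate and omit its index.

\begin{lemma}\label{lem:move}
If a divisible symmetry satisfies $f(u)>u$, then some flow satisfies $\Phi_1(u)>u$. The same holds with both inequalities reversed.
\end{lemma}

\begin{proof}
Let $r=|f|$, and choose $v>u$ with $u+e^{2r}(v-u)<f(u)$. Write $f$ as a composition of $n$ symmetries of size $s=r/n$. If a factor $h$ satisfies $h(v)-u\le e^{2s}(v-u)$, then the Lipschitz bound gives $h(w)-u\le e^{2s}(w-u)$ for all $w\ge v$. If all factors did so, we would get $f(u)\le f(v)\le u+e^{2r}(v-u)$. Hence some factor $h_n$ has $h_n(v)-u>e^{2s}(v-u)$, and for $w\in[u,v]$,
$$
h_n(w)-w\ge h_n(v)-v-(e^s-1)(v-w)\ge(e^{2s}-e^s)(v-u)\ge s(v-u).
$$
So $h_n^k(u)\ge\min\{v,u+ks(v-u)\}$, and Lemma \ref{lem:flow} yields a flow with $\Phi_1(u)\ge v$. The other case is the mirror image of this one.
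\end{proof}

\begin{lemma}\label{lem:dens}
Let $m$ be a finite measure on $(\ell,\infty)$, $\ell\ge-\infty$, which charges every interval $(\ell,x)$. Suppose $m(B+r)\ge e^{-r}m(B)$ for all intervals $B$ and all $r\ge0$. Then $m$ has a density that is locally bounded away from zero and infinity.
\end{lemma}

\begin{proof}
The measure $e^xm(dx)$ does not decrease when a set is shifted to the right. Its distribution function is therefore convex, and the derivative is non-decreasing and positive.
\end{proof}

The points that are fixed by every member of a flow form a closed set containing $0$ and $1$. We call the components of its complement the \emph{layers} of the flow.

\begin{lemma}\label{lem:layer}
On each layer $J$ there is a locally bi-Lipschitz homeomorphism $x:J\to(\ell,\infty)$ such that $x(\Phi_r(u))=x(u)-r$ for $r<x(u)-\ell$. For larger $r$, $\Phi_r(u)$ is an endpoint of $J$.
\end{lemma}

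\begin{proof}
For each $s$, the sequence $\Phi_{ks}(u)$, $k\ge0$, is monotone, since $\Phi_s$ is non-decreasing. Letting $s\to0$ shows that the continuous orbit $r\mapsto\Phi_r(u)$ is monotone. If it takes a value twice, that value is a fixed point. So orbits are strictly monotone within $J$. The function $\Phi_1(u)-u$ has constant sign on $J$ and orbits converge to fixed points, so all orbits in $J$ tend to the same endpoint.

Fix $u_0\in J$. Put $x(u)=r$ if $\Phi_r(u)=u_0$, and $x(u)=-r$ if $\Phi_r(u_0)=u$. This is a strictly monotone map of $J$ onto an interval, which is unbounded above because every $\Phi_r$ maps $\bar J$ onto itself. Since $\Phi_r$ has Lipschitz constant $e^r$, the image of Lebesgue measure under $x$ satisfies the assumptions of Lemma \ref{lem:dens}. Hence $x$ is locally bi-Lipschitz.
\end{proof}

We refer to $x$ as the \emph{chart} of the layer.

\chapter{Rigidity of truncation symmetries}\label{ch:rig}

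Let $D$ be an arbitrary copula. Denote by $Z_i$ the set of points of $[0,1]$ that are fixed by the $i$th component of every flow. The components of $[0,1]\setminus Z_i$ will be called the \emph{cells} of the $i$th coordinate. Each cell is a union of layers, possibly of different flows. Let $\Sigma_0$ be the set of symmetries that fix every $Z_i$ pointwise. By Lemma \ref{lem:move}, it contains all divisible symmetries. An element of $\Sigma_0$ maps the closure of each cell onto itself.

We first study symmetries infinitesimally, and then return to the maps themselves.

\section{Infinitesimal symmetries}

Being Lipschitz, $D$ is differentiable a.e. Let $\V$ be the vector space of all $\eta=(\eta_1,\dots,\eta_d)$, with $\eta_i:(0,1)\to\R$ measurable, zero on $Z_i$ and identified up to null sets, such that
\begin{equation}\label{eq:V}
\sum_{i=1}^d\eta_i(u_i)\,\partial_iD(\bu)=-c(\eta)\,D(\bu)\qquad\mbox{a.e.}
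\end{equation}
for some constant $c(\eta)$. We view $\eta_i$ as a vector field, and transform it accordingly under locally bi-Lipschitz changes of coordinate.

The \emph{velocity} of a flow is $\xi:=-\partial_r\Phi_r|_{r=0+}$. By Lemma \ref{lem:layer} it exists a.e., equals $\partial/\partial x$ on each layer, and vanishes at fixed points. The corner of $\Phi_r$ tends to $\1$ as $r\to0$, so we may differentiate (\ref{eq:sym}) at $r=0$. This shows that $\xi\in\V$ and $c(\xi)=1$.

\begin{lemma}\label{lem:dim}
$\dim\V\le d+1$.
\end{lemma}

\begin{proof}
Take $d+2$ elements of $\V$. By Fubini's theorem there are points $\bz^n\to\1$ such that all $d+2$ equations (\ref{eq:V}) hold a.e.~on each of the $d$ axis-parallel lines through $\bz^n$. Choose a linear combination $\eta^n$, with coefficient vector of norm one, such that $c(\eta^n)=0$ and $\eta_j^n(z_j^n)=0$ for all $j$. Then
$$
\eta_i^n(u)\,\partial_iD(\bz^n_{-i},u)=0\qquad\mbox{for a.e. }u.
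$$
The second factor lies in $[0,1]$, and its integral is $D(\bz^n_{-i},1)\to1$. So $\eta_i^n$ vanishes outside a set whose measure tends to zero. Any limit point of the coefficient vectors gives a non-trivial linear relation.
\end{proof}

\begin{lemma}\label{lem:push}
Each $f\in\Sigma_0$ induces a linear map $f_*:\V\to\V$ with $c(f_*\eta)=c(\eta)$, determined by
\begin{equation}\label{eq:push}
(f_*\eta)_i(f_i(v))=f_i'(v)\,\eta_i(v)\qquad\mbox{for a.e. $v$ with }f_i'(v)>0.
\end{equation}
\end{lemma}

\begin{proof}
Let $g_i$ be the generalized inverse of $f_i$, and set $(f_*\eta)_i:=(f_i'\eta_i)\circ g_i$. The image of Lebesgue measure under $g_i$ is $f_i'(v)\,dv$. Hence $f_*$ is well defined on equivalence classes and (\ref{eq:push}) holds. Also $(f_*\eta)_i=0$ a.e.~on $Z_i$, since $g_i(u)=u$ for all but countably many $u\in Z_i$. For a.e.~$\bu$, equation (\ref{eq:V}) holds at $\bv=g(\bu)$, and (\ref{eq:sym}) gives $\partial_iD(\bv)=e^{-|f|}f_i'(v_i)\,\partial_iD(\bu)$. Substituting, we obtain (\ref{eq:V}) for $f_*\eta$ at $\bu$.
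\end{proof}

Together these two lemmas force analyticity. We use the classical fact that finite-dimensional translation invariant spaces consist of exponential polynomials (cf.~\cite{AK}), and include the short argument.

\begin{lemma}\label{lem:analytic}
The charts of the layers form an analytic atlas on each cell, and every $\eta\in\V$ has an analytic version on each cell. With the bracket $[\eta,\zeta]_i=\eta_i\zeta_i'-\zeta_i\eta_i'$, computed in these charts and set to zero on $Z_i$, the space $\V$ is a Lie algebra, and $c([\eta,\zeta])=0$.
\end{lemma}

\begin{proof}
Restrict $\V$ to a layer of a flow $\Phi$, and use its chart. We get a finite-dimensional space of measurable functions on $(\ell,\infty)$, on which $(\Phi_r)_*$ acts as $\eta\mapsto\eta(\cdot+r)$. Translation is continuous for local convergence in measure, so this semigroup has the form $e^{rM}$. Thus $\eta(x+r)=(e^{rM}\eta)(x)$ for a.e.~$(x,r)$. For a typical fixed $x$ the right side is analytic in $r$, so $\eta$ has an analytic version on the layer.

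Suppose two layers with charts $x$ and $\tilde x$ overlap. In the chart $x$, the velocity of the second flow is $dx/d\tilde x$. This function is analytic by the above, and locally bounded away from zero by Lemma \ref{lem:layer}. So the two charts are analytically related.

For the last claim, choose for each $i$ either a cell or the set $Z_i$. There are countably many such choices. Freeze the coordinates that lie in the sets $Z_i$ at typical values. In the remaining variables $D$ is locally Lipschitz, the fields $\eta$ and $\zeta$ are smooth, and $\eta D=-c(\eta)D$, $\zeta D=-c(\zeta)D$ in the sense of distributions. Hence $[\eta,\zeta]D=\eta(\zeta D)-\zeta(\eta D)=0$.
\end{proof}

From now on we use the analytic versions. For $\eta\in\V$, let $T_r$ move each coordinate along the integral curve of $\eta_i$ in its cell, and leave the points of $Z_i$ at rest. As long as the curves remain in their cells,
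\begin{equation}\label{eq:int}
D(T_r\bu)=e^{-c(\eta)r}D(\bu).
\end{equation}
This holds for a.e.~value of the coordinates in the sets $Z_i$, and for all values of the others. Indeed, by Fubini's theorem (\ref{eq:V}) holds at a.e.~time along a.e.~curve, so it can be integrated along such curves, and continuity gives the remaining ones.

Note also that the integral curves of a velocity remain in their cells for all $r\ge0$. For a.e.~starting point this follows from Lemma \ref{lem:layer}, since charts are unbounded above. It extends to all starting points because curves cannot cross.

\section{Affine representation}

We need two classical results.

\begin{itemize}
\item[1.] \emph{Lie's theorem} (Olver \cite{Olv}, Chapter 2). A finite-dimensional Lie algebra of analytic vector fields on an interval, with no common zero, is spanned near each point, in a suitable local coordinate $y$, by $\{\partial_y\}$, by $\{\partial_y,y\partial_y\}$, or by $\{\partial_y,y\partial_y,y^2\partial_y\}$. The first two algebras are solvable and the third is simple.
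\item[2.] \emph{Levi's theorem} (Jacobson \cite{Jac}, Chapter III). A finite-dimensional real Lie algebra is the sum of a solvable ideal $\mathfrak r$ and a semisimple subalgebra $\mathfrak s=[\mathfrak s,\mathfrak s]$.
\end{itemize}

Write $\V_J$ for the restriction of $\V$ to a cell $J$. Its elements have no common zero, since every point of $J$ lies in a layer.

\begin{proposition}\label{prop:fields}
Each cell $J$ has an analytic coordinate $y$ in which $\V_J$ consists either of the constant fields or of the affine fields.
\end{proposition}

\begin{proof}
Suppose that $\V_J$ is simple for some cell $J$. Take a velocity $\xi$ that does not vanish identically on $J$, and write $\xi=\rho+\sigma$ with $\rho\in\mathfrak r$ and $\sigma\in\mathfrak s$. If $\V_{J'}$ is simple, then $\mathfrak r$ restricts to zero on $J'$. If $\V_{J'}$ is solvable, then $\mathfrak s$ does. So on every cell $\sigma$ equals either $\xi$ or $0$, and its integral curves exist for all $r\ge0$. Moreover $c(\sigma)=0$, since $\sigma$ is a sum of brackets.

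By (\ref{eq:int}), the motion generated by $\sigma$ satisfies $D(T_r\bu)=D(\bu)$ a.e. Letting all coordinates but the $i$th tend to one gives $T_ru_i\ge u_i$ a.e., for every $i$. In particular $T_ru_j\to1$ as $u_j\to1$, and the same passage to the limit now gives $T_ru_i=u_i$. Hence $\sigma=0$, although $\sigma=\xi$ on $J$. This is a contradiction.

So $\dim\V_J\le2$ for every $J$. In dimension one $\V_J$, and in dimension two $[\V_J,\V_J]$, is spanned by a field without zeros. Choose $y$ so that this field is $\partial_y$ on all of $J$. In dimension two, $[\partial_y,\eta]$ is constant for each $\eta\in\V_J$, so $\eta$ is affine.
\end{proof}

We can now pass from fields to maps. The delicate point is that a symmetry could a priori be flat on part of a cell.

\begin{theorem}\label{thm:rigid} (Rigidity)
Let $D$ be any copula. Each cell $J$, of any coordinate $i$, has a locally bi-Lipschitz coordinate $y$ with the following property. For every $f\in\Sigma_0$, and in particular for every divisible symmetry, $f_i$ maps the interval $J_f:=f_i^{-1}(J)\subseteq J$ bijectively onto $J$, and this map is affine in $y$.
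\end{theorem}

\begin{proof}
Use the coordinates of Proposition \ref{prop:fields}. When working on one cell we write $f$ for the relevant component in the coordinate $y$, and put $E:=\{y\in J_f\mid f'(y)>0\}$. This set has positive measure near each end of $J_f$. By (\ref{eq:push}) and analyticity, $f_*$ is injective on $\V$, hence bijective. It therefore induces a bijection of each $\V_J$.

\emph{Cells with $\dim\V_J=2$.} Let $P$ and $Q$ be the affine functions that represent $f_*\partial_y$ and $f_*(y\partial_y)$. By (\ref{eq:push}),
$$
P(f(y))=f'(y),\qquad Q(f(y))=y\,P(f(y))\qquad\mbox{a.e. on }E.
$$
Differentiating $y=(Q/P)(f(y))$ at density points of $E$ gives $P(f(y))=Q'P-QP'$, which is a constant. So $P$ is constant, and $f$ agrees a.e.~on $E$ with an affine function $L$ of slope $P>0$. Since $f'\in\{0,P\}$ a.e., $L-f$ is non-decreasing on $J_f$. It has zeros near both ends, so $f=L$ on $J_f$.

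\emph{Cells with $\dim\V_J=1$.} Here (\ref{eq:push}) shows that $f'$ is a.e.~constant on $E$. It remains to prove that $E$ has full measure in $J_f$. Take a velocity $\xi$ that is non-zero on $J$, and let $\eta:=f_*^{-1}\xi$, so that $c(\eta)=1$.

We claim that the motion $T_r$ generated by $\eta$ maps $J'_f$ into itself for all $r\ge0$ and every cell $J'$. If $\dim\V_{J'}=2$, then $f$ is an affine bijection from $J'_f$ to $J'$ that carries $\eta$ to $\xi$, and the claim follows from the corresponding property of $\xi$. If $\dim\V_{J'}=1$, then $\eta$ is a positive multiple of the constant field $\xi$. Unless this field is zero, $J'$ is unbounded in its direction. So is $J'_f$, because $f$ is Lipschitz in $y$ and maps $J'_f$ onto $J'$. This proves the claim.

Return to the original coordinates, and let $\ba^*$ be the corner of $f$. Let $\Omega_j$ be the union of $Z_j\setminus\{1\}$ and all the intervals $J'_f$ of the $j$th coordinate. This set lies in $[0,a_j^*]$, is mapped into itself by $T_r$, and carries the distribution $f_j$. We may thus choose $u_j\in\Omega_j$, $j\neq i$, arbitrarily close to $a_j^*$ and such that (\ref{eq:int}) applies. For $v<v'$ in $J_f$,
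\begin{align*}
D(\ba^*_{-i},T_rv')-D(\ba^*_{-i},T_rv)&\ge D(T_r\bu_{-i},T_rv')-D(T_r\bu_{-i},T_rv)\\
&=e^{-r}\{D(\bu_{-i},v')-D(\bu_{-i},v)\}.
\end{align*}
In the limit, $f_i(T_rv')-f_i(T_rv)\ge e^{-r}\{f_i(v')-f_i(v)\}$. In a coordinate where $\eta=\partial_y$, this is the assumption of Lemma \ref{lem:dens} for the measure $df_i$ on $J_f$. Hence $f_i'>0$ a.e.~on $J_f$.
\end{proof}

\chapter{Domains of attraction}\label{ch:doa}

\section{Escaping paths}

Let $q_{t,i}$ be the quantile function of $F_{t,i}$, that is, of $U_i$ given $\bU\le\ba(t)$.

\begin{definition}\label{def:esc}
A threshold path is \emph{escaping} if the following holds for every $i$ and every $\varepsilon\in(0,1/2)$. We have $q_{t,i}(1-\varepsilon)\to0$, and for each sufficiently large $r$,
\begin{equation}\label{eq:esc}
q_{t+r,i}(1-\varepsilon)\le q_{t,i}(\varepsilon)\qquad\mbox{for all large }t.
\end{equation}
\end{definition}

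In words, making the conditioning event rarer by a large fixed factor pushes every component into the tail of its previous conditional distribution. This may happen even if only one threshold moves. A sufficient condition is that $\ba(t)\to\boldsymbol 0$ and
\begin{equation}\label{eq:suff}
\lim_{r\to\infty}\limsup_{t\to\infty}F_{t,i}(a_i(t+r))=0,\qquad i=1,\dots,d.
\end{equation}
The diagonal path has these properties in each of the following situations.

\begin{itemize}
\item[1.] $\liminf_{s\downarrow0}\delta(s)/s>0$. Then $F_{t,i}(a_i(t+r))\le e^ta_i(t+r)=O(e^{-r})$.
\item[2.] $C$ is exchangeable, $\delta>0$ on $(0,1]$, and $C_t\to D$ with $D>0$ on $(0,1]^d$. Then every limit point of $F_t(\ba(t+r))$ has the form $b\1$ with $D(b\1)=e^{-r}$, which forces $b$ to be small when $r$ is large.
\end{itemize}

\section{Existence of generators}

\begin{theorem}\label{thm:main} (Main result)
Let $\bU$ be distributed according to an arbitrary $d$-dimensional copula $C$, and let $\ba(t)$ be an escaping path. The following are equivalent:
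\begin{itemize}
\item[(i)] The threshold copulas $C_t$ converge to a copula $D$.
\item[(ii)] There are generators $\psi_1,\dots,\psi_d$ and vectors $\bv(t)\in\R^d$, $\boldsymbol\beta(t)>\boldsymbol0$ such that, with $X_i:=\psi_i^{-1}(U_i)$, the distribution of
$$
\frac{\bX-\bv(t)}{\boldsymbol\beta(t)}\qquad\mbox{given}\qquad\bU\le\ba(t)
$$
converges weakly to a distribution with continuous margins.
\end{itemize}
In this case $D$ is the survival copula of the limit in $(ii)$.
\end{theorem}

\begin{proof}
$(ii)\Longrightarrow(i)$: The conditional distribution in $(ii)$ has survival copula $C_t$. Weak convergence to a limit with continuous margins implies convergence of the survival copulas.

$(i)\Longrightarrow(ii)$: By (\ref{eq:esc}) and Lemma \ref{lem:trans}, $D$ has for every $\varepsilon$ a divisible symmetry with $f_i(\varepsilon)\ge1-\varepsilon$ for all $i$. By Lemma \ref{lem:move}, $Z_i=\{0,1\}$. So $(0,1)$ is the only cell in each coordinate, and all symmetries belong to $\Sigma_0$. Let $y_i:(0,1)\to I_i$ be the coordinate of Theorem \ref{thm:rigid}, oriented so as to be decreasing. Given $\bU\le\ba(t)$, the vector $F_t(\bU)$ has distribution $C_t$. Hence $(y_i(F_{t,i}(U_i)))_{i\le d}$ converges weakly to the distribution on $I_1\times\dots\times I_d$ with survival function
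\begin{equation}\label{eq:G}
G(\bx):=D(y_1^{-1}(x_1),\dots,y_d^{-1}(x_d)).
\end{equation}

Fix $i$, omit it from the notation, and put $Y_t(u):=y(F_t(u))$. It suffices to find a continuous, strictly decreasing $\phi:(0,1]\to\R_+$ with $\phi(1)=0$, and increasing affine maps $\Gamma_t$, such that for each compact $K\subset I$,
\begin{equation}\label{eq:goal}
\Gamma_t^{-1}(\phi(u))-Y_t(u)\to0\qquad\mbox{uniformly on }\{u\mid Y_t(u)\in K\}.
\end{equation}
Then $\phi$ is the inverse of a generator, and $\Gamma_t(x)=v(t)+\beta(t)x$ gives the normalization.

\emph{Step 1: the transitions are nearly affine.} For a symmetry $f$, let $\gamma_f:I\to I$ be the affine map that represents the inverse of $f$ on $(0,1)$. Suppose that maps $f_n$ converge uniformly to $f$ and that $f_n(w_n)\to w'\in(0,1)$. Then $w_n$ converges to the unique preimage of $w'$ under $f$. In particular, $\gamma_f$ depends continuously on $f$.

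Choose $r_0$ such that (\ref{eq:esc}) holds with $\varepsilon=1/4$. For $r\le r_0$, let $\gamma_{t,r}:=\gamma_h$, where $h$ is a symmetry of size at most $r_0$ nearest to $f_{t,r}$. By compactness, the slopes of these maps are bounded away from zero and infinity, and they map each compact $K\subset I$ into a common compact subset of $I$. Since $F_{t+r}=f_{t,r}\circ F_t$, Lemma \ref{lem:trans} and the preceding observation give
\begin{equation}\label{eq:near}
Y_t(u)=\gamma_{t,r}(Y_{t+r}(u))+o(1),\qquad t\to\infty,
\end{equation}
uniformly over $r\le r_0$ and over all $u$ with $Y_{t+r}(u)\in K$.

\emph{Step 2: construction of $\phi$.} Let $t_n:=nr_0$, $\gamma_n:=\gamma_{t_n,r_0}$, $u_n:=q_{t_n}(1/2)$ and $\kappa:=y(1/2)$. For large $n$ we have $u_{n+1}\le q_{t_n}(1/4)<u_n$, and $u_n\to0$. On $[u_{n+1},u_n]$ the function $Y_{t_n}$ is continuous and non-increasing. Its value at $u_n$ is $\kappa$. Its value at $u_{n+1}$ is at least $y(1/4)>\kappa$, and equals $\gamma_n(\kappa)+o(1)$ by (\ref{eq:near}). For $n\ge n_0$, say, we can therefore choose a continuous, strictly decreasing function $\tilde Y_n$ on this interval with
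$$
\tilde Y_n(u_n)=\kappa,\qquad\tilde Y_n(u_{n+1})=\gamma_n(\kappa),\qquad\sup|\tilde Y_n-Y_{t_n}|\to0.
$$
Take $n_0$ so large that $\kappa+t_{n_0}>0$. Define $\Gamma_{t_{n_0}}(x):=x+t_{n_0}$, and then recursively $\Gamma_{t_n+r}:=\Gamma_{t_n}\circ\gamma_{t_n,r}$ for $0<r\le r_0$. Set $\phi:=\Gamma_{t_n}\circ\tilde Y_n$ on $[u_{n+1},u_n]$. The pieces match at the endpoints. On $[u_{n_0},1]$, interpolate linearly to $\phi(1)=0$.

\emph{Step 3: verification of (\ref{eq:goal}).} Let $t_n<t\le t_{n+1}$ and $Y_t(u)\in K$. By (\ref{eq:near}), $\varepsilon<F_{t_n}(u)<1-\varepsilon$ for large $t$, where $\varepsilon>0$ depends only on $K$. Choose $k$ such that (\ref{eq:esc}) holds for this $\varepsilon$ and $r=kr_0$. Then
$$
u_{n+k}\le q_{t_n}(\varepsilon)\le u\le q_{t_n}(1-\varepsilon)\le u_{n-k}.
$$
So $u\in[u_{m+1},u_m]$ for some $m$ with $|m-n|\le k$. Both $Y_{t_m}(u)$ and $Y_{t_n}(u)$ lie in a fixed compact subset of $I$. Apply (\ref{eq:near}) at most $k$ times, starting from the larger of $m$ and $n$. As the slopes are bounded away from zero and infinity, we obtain
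$$
Y_{t_n}(u)=\Gamma_{t_n}^{-1}\circ\Gamma_{t_m}(Y_{t_m}(u))+o(1)=\Gamma_{t_n}^{-1}(\phi(u))+o(1).
$$
One more application of (\ref{eq:near}) gives (\ref{eq:goal}).
\end{proof}

The limit constructed here is threshold stable in the classical sense. By Lemma \ref{lem:trans} and Theorem \ref{thm:rigid}, there is a semigroup of componentwise affine maps $T_r$ with $G(T_r\bx)=e^{-r}G(\bx)$ on $I_1\times\dots\times I_d$.

The theorem does not cover paths that fail to escape, such as those ending on the zero set of a non-strict Archimedean copula away from the axes. Some restriction is unavoidable, as the next example shows. We use the fact that any measure on $[0,1/2]^2$ whose margins are dominated by Lebesgue measure can be completed to a copula by adding mass outside that square.

\begin{example}
Start with the sum of the images of the measure $w\,dw$ on $(0,1/2)$ under $w\mapsto(w,w^2)$ and $w\mapsto(w^2,w)$. Let $W$ be standard uniform. Given $\bU\le(s,s)$, the vector $\bU$ is distributed as $(s\sqrt W,s^2W)$ or as its mirror image, with equal probabilities. So along the diagonal, the threshold copulas converge to the copula of $(W,\,W+1/2\bmod1)$.

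Suppose $(ii)$ held, and let $\phi=\psi_1^{-1}$. By convergence of quantiles, $(\phi(sx)-v_1)/\beta_1$ and $(\phi(s^2x)-v_1)/\beta_1$ converge as $s\downarrow0$ for all but countably many $x\in(0,1)$, and the limits are finite and strictly decreasing in $x$. Fix two such points $x<x'$, and put $\Delta(s):=\phi(sx)-\phi(sx')$. Then $\Delta(ps)/\Delta(s)$ has a positive limit for a.e.~$p\in(0,1)$, so $\Delta$ is regularly varying at zero (\cite{BGT}, Theorem 1.4.1). The index is zero, because $\Delta(s^2)/\Delta(s)$ has a finite positive limit. Summing $\Delta(s(x/x')^k)$ over $k=1,\dots,n$, for arbitrary fixed $n$, we find that $\{\phi(s^2x)-\phi(sx)\}/\Delta(s)\to\infty$. But this ratio has a finite limit, a contradiction.
\end{example}

\section{Regular variation and the Archimedean exception}

The normalization in Theorem \ref{thm:main} can be irregular only if the limit has more than one flow. We now show that this is an Archimedean phenomenon.

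\begin{definition}
A copula $D$ is \emph{partially Archimedean} if
$$
D(\bu)=H\big(\phi_1(u_1)\boldsymbol m_1+\dots+\phi_d(u_d)\boldsymbol m_d\big),\qquad\bu\in(0,1)^d,
$$
for some function $H$, continuous and strictly decreasing functions $\phi_i$, and vectors $\boldsymbol m_i\in\R^{d-1}$.
\end{definition}

Archimedean copulas have this form with all $\boldsymbol m_i$ equal.

\begin{theorem}\label{thm:rv}
Suppose $C_t\to D$ along an escaping path. Assume that $D$ is not partially Archimedean or, if $d=2$, merely that $D$ is not a Clayton copula (independence being counted as Clayton). Then:
\begin{itemize}
\item[(i)] $D$ has exactly one flow $\Phi$, and $f_{t,r}\to\Phi_r$ for every $r$.
\item[(ii)] In Theorem \ref{thm:main} one can take $\bv(t)=t\1$ and $\boldsymbol\beta(t)=\1$.
\item[(iii)] With this choice, $\bY:=\exp(\bX)$ is regularly varying on the open orthant: $s\,\P[\bY>s\bx]$ has a finite positive limit as $s\to\infty$, for every $\bx\in(0,\infty)^d$.
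\end{itemize}
\end{theorem}

\begin{proof}
We use the notation of the preceding proof. Suppose first that $\dim\V\ge2$. Then $\V$ contains a non-zero field $\boldsymbol w$ that is constant in the coordinates $y_i$ and has $c(\boldsymbol w)=0$. Indeed, if $\V$ is not abelian, any non-zero bracket will do. If it is abelian, then all its fields are constant by Proposition \ref{prop:fields}, and we take an element of the kernel of $c$. By (\ref{eq:int}), the function $G$ in (\ref{eq:G}) is constant on segments parallel to $\boldsymbol w$. So it factors through a linear map to $\R^{d-1}$, and $D$ is partially Archimedean.

If $d=2$ we can say more. Since $G$ is non-increasing and depends on both variables, we may rescale them so that $G(\bx)=H(x_1+x_2)$. The margins of $G$ are non-constant, so $I_1$ and $I_2$ have finite left endpoints, which we move to zero. Then $H(0+)=1$ and $H\circ y_i$ is the identity. A velocity is affine, so (\ref{eq:V}) reads
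$$
(B+\theta_1x_1+\theta_2x_2)\,H'(x_1+x_2)=-H(x_1+x_2)\qquad\mbox{a.e.}
$$
This forces $\theta_1=\theta_2=:\theta$ and $B>0$. Thus $H(z)=(1+\theta z/B)_+^{-1/\theta}$, to be read as $e^{-z/B}$ if $\theta=0$, and $D$ is a Clayton copula.

Our assumption therefore gives $\dim\V=1$. There is then only one velocity $\xi$, hence only one flow $\Phi$, and $(0,1)$ is a layer in each coordinate. By Lemma \ref{lem:move} its chart is decreasing. We take this chart as $y_i$, so that $I_i=(\ell_i,\infty)$.

Every symmetry satisfies $f_*\xi=\xi$, because $f_*$ preserves $c$. So in each coordinate $\gamma_f$ is a translation, by $b(f)$ say, and $b$ is additive and continuous. By Lemma \ref{lem:flow} and uniqueness of the flow, $b(h)/|h|\to1$ as $|h|\to0$. Hence every divisible $f$ has $b(f)=|f|$, that is, $f=\Phi_{|f|}$. Now Lemma \ref{lem:trans} gives $(i)$, locally uniformly in $r$. Consequently (\ref{eq:near}) holds with $\gamma_{t,r}(x)=x+r$. Using these maps in Step 2 gives $\Gamma_t(x)=x+t$, which is $(ii)$.

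For $(iii)$, let $x_i>\ell_i$ for all $i$. The conditional probability of $\{X_i<t+x_i\}$ has a positive limit, so $\psi_i^{-1}(a_i(t))<t+x_i$ for large $t$. Thus $\{\bX>t\1+\bx\}\subseteq\{\bU\le\ba(t)\}$, and $(ii)$ yields
$$
e^t\,\P[\bX>t\1+\bx]\to G(\bx).
$$
The limit is positive, since $G$ is monotone, non-zero and satisfies $G(\bx+r\1)=e^{-r}G(\bx)$. Shifting $t$ extends the convergence to all $\bx\in\R^d$.
\end{proof}

If the diagonal section is regularly varying, no change of margins is needed, and we recover the basic assumption of the joint tail models in \cite{LT,dHZ}.

\begin{corollary}\label{cor:hrv}
Suppose that the diagonal path is escaping and that $C_t\to D$ along it, where $D$ has full support and satisfies the assumption of Theorem \ref{thm:rv}. If $\delta$ is regularly varying at zero, then $C(s\bu)/\delta(s)$ converges as $s\downarrow0$ for every $\bu\in(0,1]^d$.

In particular, let $d=2$ and $\delta(s)/s\to\lambda>0$. If the diagonal threshold copulas converge to a copula with full support other than a Clayton copula, then $C(s\bu)/s$ converges for all $\bu\in\R^2_+$.
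\end{corollary}

\begin{proof}
Any limit point $\bb$ of $F_t(\ba(t+r))$ satisfies $F^{D,\bb}=\Phi_r$. Since $D$ has full support, $F_i^{D,\bb}$ is strictly increasing on $[0,b_i]$. So $\bb$ is the corner $\bb(r)$ of $\Phi_r$, which is continuous in $r$ by Lemma \ref{lem:layer}. By (\ref{eq:def}),
$$
e^t\,C(a_1(t+r_1),\dots,a_d(t+r_d))\to D(b_1(r_1),\dots,b_d(r_d)),\qquad r_i\ge0.
$$
If $\delta$ has index $\alpha$, then $\alpha\ge1$, and with $e^{-t}=\delta(s)$ we have $a_i(t+r)/s\to e^{-r/\alpha}$. The first claim follows by monotonicity. Under the assumptions of the second, the diagonal is escaping by (\ref{eq:suff}), and we rescale $s$ to reach all $\bu$.
\end{proof}

The Clayton copula is a genuine exception.

\begin{example}\label{ex:clayton}
Let $\phi_\pm(u):=(1\pm\frac12\sin\log u)/u$. These functions are decreasing and satisfy $|\phi_\pm'|/\phi_\pm^2<7$. So there is a copula with
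$$
C(u_1,u_2)=\frac{1}{7\{\phi_+(u_1)+\phi_-(u_2)\}},\qquad u_1,u_2\le1/2.
$$
For $s\le1/2$ we have $\delta(s)=s/14$, and the threshold copula at $(s,s)$ is exactly the Clayton copula with parameter one. Yet $C(s,2s)/s$ is a non-constant periodic function of $\log s$ near zero.
\end{example}

\chapter{Extreme value limits of threshold copulas}\label{ch:ev}

Whenever the limits as $s\downarrow0$ exist, we write
$$
\lambda_C:=\lim\frac{\delta(s)}s,\qquad\Lambda_C(\bu):=\lim\frac{C(s\bu)}s,\qquad L_C(\bu):=\lim\frac{\P[U_i\le su_i\mbox{ for some }i]}s,
$$
for $\bu\in\R^d_+$. For a vector with survival copula $C$, the copulas of the componentwise maxima converge if and only if $L_C$ exists, and the limit is then $\exp\{-L_C(-\log\bu)\}$ (see \cite{Res}, Section 5.4).

Larsson \cite{Lar} observed that for heavy-tailed bivariate $\ell_1$-norm symmetric distributions one may first pass to the threshold limit and then take maxima, and asked when this recipe is valid in general. If $C_t\to D$, we say that \emph{the recipe is correct} when $L_C$ and $L_D$ exist and are equal. The first result shows that the recipe never underestimates the joint tail.

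\begin{lemma}\label{lem:upper}
If $C_t\to D$ along any path, then $\Lambda_D$ exists and $\limsup_{s\downarrow0}C(s\bu)/s\le\Lambda_D(\bu)$.
\end{lemma}

\begin{proof}
Let $m>\max_iu_i$, and define $t$ by $e^{-t}=ms$. Then $a_i(t)\ge e^{-t}\ge su_i$ and $F_t(s\bu)\le\bu/m$, so (\ref{eq:def}) gives $C(s\bu)\le ms\,C_t(\bu/m)$. Hence
$$
\limsup_{s\downarrow0}C(s\bu)/s\le m\,D(\bu/m).
$$
The corners of a flow form a path for $D$ along which all threshold copulas equal $D$. So the same bound holds with $D$ in place of $C$, and it follows that $mD(\bu/m)$ converges as $m\to\infty$.
\end{proof}

Call $C$ \emph{fully tail dependent} if, whenever one component is extreme, all are extreme to a comparable degree:
$$
\lim_{m\to\infty}\liminf_{s\downarrow0}\P[\bU\le ms\1\mid U_i\le s]=1,\qquad i=1,\dots,d.
$$

\begin{theorem}\label{thm:recipe}
Suppose $C_t\to D$ along the diagonal path.
\begin{itemize}
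\item[(i)] If $C$ is fully tail dependent, then the recipe is correct.
\item[(ii)] If $\lambda_D>0$ and the recipe is correct, then $C$ is fully tail dependent.
\item[(iii)] If $d=2$, the recipe is correct if and only if $\lambda_C$ exists and equals $\lambda_D$.
\end{itemize}
\end{theorem}

\begin{proof}
The functions $C(s\bu)/s$ are uniformly Lipschitz, so every sequence $s_n\downarrow0$ has a subsequence along which they converge locally uniformly. Let $\Lambda$ be such a limit, and let $h_i(x)\le x$ be the limit of $h_i^m(x):=\Lambda(m\1_{-i},x)$ as $m\to\infty$. If $M:=\Lambda(m\1)>0$, then (\ref{eq:def}) at the thresholds $s_nm\1$ gives
$$
\Lambda(\bu)=M\,D\big(h_1^m(u_1)/M,\dots,h_d^m(u_d)/M\big),\qquad\bu\le m\1.
$$
Provided $\Lambda$ is unbounded, we may let $m\to\infty$ and obtain
\begin{equation}\label{eq:Lam}
\Lambda(\bu)=\Lambda_D(h_1(u_1),\dots,h_d(u_d)).
\end{equation}

$(i)$ Full tail dependence gives $h_i(x)=x$ for every $\Lambda$. So $\Lambda_C$ exists and equals $\Lambda_D$, and $D$ is fully tail dependent too. For either copula, the event defining $L$ may be intersected with $\{\bU\le ms\1\}$, at a cost that vanishes as $m\to\infty$. By inclusion--exclusion, the remaining probability divided by $s$ has a limit that depends on $\Lambda_D$ only. Hence $L_C=L_D$.

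$(ii)$ By inclusion--exclusion, $\Lambda=\Lambda_C=\Lambda_D$. This function is homogeneous of order one and non-zero, so $h_i(x)=p_ix$ with $p_i>0$. Letting all variables but the $i$th tend to infinity in (\ref{eq:Lam}) gives $p_i=p_i^2$. So $p_i=1$, which is full tail dependence.

$(iii)$ Necessity is clear, since $L_C(1,1)=2-\lambda_C$. If $\lambda_D=0$, then $\Lambda_D=0$ and $\Lambda_C=0$ by Lemma \ref{lem:upper}, so both $L_C$ and $L_D$ equal $u_1+u_2$.

Now let $\lambda_C=\lambda_D>0$. Then $\Lambda(x,x)=\Lambda_D(x,x)$ and $h_i(x)\ge\lambda_Dx$. Letting one variable tend to infinity in (\ref{eq:Lam}) and using homogeneity, we see that the measure $\nu$ with distribution function $\Lambda_D$ has Lebesgue margins. Suppose $h_1(x)=px$ for some $x>0$ and $p<1$. By (\ref{eq:Lam}), $\Lambda_D(x,x)\le\Lambda_D(px,x)$, so $\nu$ gives no mass to $(px,x]\times[0,x]$. By homogeneity this holds for all $x$, and so $\nu$ is concentrated on $\{z_1\le pz_2\}$. But then
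$$
1=\nu\{z_2\le1\}\le\nu\{z_1\le p\}=p,
$$
a contradiction. The same applies to $h_2$. Thus $\Lambda_C=\Lambda_D$ with $h_i(x)=x$, and $(i)$ applies.
\end{proof}

So in two dimensions a single number decides the matter. The recipe fails, for instance, for the equal mixture of a Clayton copula with positive parameter and the independence copula, where $\lambda_C=\lambda_D/2$. In Example \ref{ex:clayton} it fails more seriously, since the copulas of the maxima do not converge at all. By Corollary \ref{cor:hrv}, if $d=2$, $\lambda_C>0$ and $D$ has full support, this second kind of failure can occur only when $D$ is a Clayton copula.

When $d\ge3$ and $\lambda_D=0$ we give no criterion. The function $L_C$ then depends on the tails of lower-dimensional margins, which can be altered without changing $C$ near the origin.

\end{document}
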